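# Which Preconditioners Admit Local Guarantees?

Claude

*Autonomous unpublished manuscript*

## Abstract

Local regret guarantees are often motivated as a way to learn a learning rate schedule, yet the algorithms that attain them average many optimizers. We ask whether one trajectory of preconditioned gradient descent can have near-optimal regret on every interval, when its preconditioners may be chosen by an arbitrary rule. With scalar learning rates the best possible regret on an interval $I$ is $\Theta(T^{1/6}\sqrt{|I|})$, and with per-coordinate learning rates it is $\tilde\Theta(\min\{d^{1/4},T^{1/6}\}\sqrt{|I|})$. In contrast, full matrices of condition number $1.01$ attain the optimal $\Theta(\sqrt{|I|\log T})$, along with its second-order refinement.

These worst-case rates are cases of one characterization, which covers every block structure and every bound on the condition numbers of the blocks. We also show that timing matters. If the preconditioner is fixed before the current gradient arrives, the condition number needed on the Euclidean ball rises to $\tilde\Theta(T^{1/4})$.

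## 1 Introduction

Gradient methods in machine learning are tuned mainly through their learning rates. Schedules change the rate over time, and adaptive methods such as Adagrad change it across coordinates. A good enough tuning rule, one might hope, would take long steps after the data shift and short steps while they are stable.

Lu, Xia, Arora and Hazan (2022) asked whether learning rates can be adapted per coordinate and over time so as to be optimal on every interval. Their algorithm SAMUEL attains the regret bound of Adagrad on all intervals, up to logarithmic factors. Its output, however, is a weighted average of many Adagrad runs. It moves whenever the weights change or a run expires, so it does not define a learning rate schedule.

In this paper we ask whether such a schedule exists at all. We allow any rule for choosing the preconditioner, with unlimited memory and computation, and require only that each iterate be a preconditioned gradient step from the previous one. The answer is governed by one parameter of the preconditioner class, which acts as a price per unit of movement.

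### 1.1 Statement of our results

We study the update
$$x_{\tau+1}=x_\tau-A_\tau\nabla_\tau ,$$
followed by the usual projection in the norm of $A_\tau^{-1}$. A method has *overhead* $\rho$ if its regret is at most $\rho\sqrt{|I|}$ on every interval $I\subseteq[1,T]$.

Suppose $A_\tau$ must be block-diagonal, with condition number at most $\kappa_i$ in block $i$. Let $\epsilon_i=\frac{\kappa_i-1}{\kappa_i+1}$, with $\epsilon_i=1$ for blocks of size one, and let $\lambda=(\sum_i\epsilon_i^{-2})^{1/2}$. We prove that the optimal overhead satisfies
$$\Omega\Big(\lambda\log\big(1+T^{1/3}/\lambda\big)\Big)\ \le\ \rho^2\ \le\ O\Big(\min\{\lambda\log T,\ T^{1/3}\}\Big).$$
The two sides agree up to constants when $\lambda\le T^{1/3-\delta}$ for a fixed $\delta>0$, and when $\lambda\ge T^{1/3}$. They always determine $\rho$ within a factor $O(\sqrt{\log T})$. Table 1 lists the main cases.

| Preconditioner | Optimal overhead |
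|---|---|
| Scalar | $\Theta(T^{1/6})$ |
| Diagonal | $\tilde\Theta(\min\{d^{1/4},T^{1/6}\})$ |
| $m$ unrestricted blocks | $\tilde\Theta(\min\{m^{1/4},T^{1/6}\})$ |
| Full, condition number $\kappa\le2$ | $\tilde\Theta(\min\{(\kappa-1)^{-1/2},T^{1/6}\})$ |
| Full, any fixed $\kappa>1$ | $\Theta(\sqrt{\log T})$ |
| Full, chosen before $\nabla_\tau$ (on the ball) | $\tilde\Theta(1+T^{1/6}\kappa^{-2/3})$ |

*Table 1: Summary of results in dimension $d\ge2$. Algorithms with unrestricted updates attain overhead $O(\sqrt{\log T})$ (Jun et al., 2017).*

In particular, no scalar schedule improves on a constant learning rate by more than a constant factor in the worst case. The same holds for per-coordinate schedules once $d\ge T^{2/3}$.

On the positive side, for any fixed $\kappa>1$ we give a gradient method whose regret on every interval is
$$O\Big(\sqrt{\log T\sum_{\tau\in I}\|\nabla_\tau\|^2}+\log T\Big).$$
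This implies the full-matrix guarantee of SAMUEL. Each of its preconditioners is a multiple of the identity plus a matrix of rank one.

The main tool is a proximal step in a slightly asymmetric norm. It equals a gradient step with a nearly scalar preconditioner, and it lets the iterates follow any reference trajectory at a cost of $O(\lambda)$ per unit of that trajectory's movement.

### 1.2 Why do learning rates fail?

A dense gradient forces all coordinates to move together. Sparse gradients then let a diagonal method bring them back only one at a time, after paying for each. The following example defeats even a schedule tuned in hindsight.

Let $d\ge16$, $\mathcal K=[0,d^{-1/2}]^d$, $u=d^{-1/2}(1,\dots,1)$ and $n=\lfloor\sqrt d/4\rfloor$. A cycle consists of $n$ rounds with loss $\langle u,x\rangle$, followed by $d$ rounds, the $i$-th of which has as its loss minus the $i$-th coordinate. Run $n$ cycles, which takes at most $2nd\le d^{3/2}$ rounds. Fix any nonnegative per-coordinate learning rates, and let $z$ be the iterate after the first part of a cycle.

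Coordinates only decrease during the first part. So if $\langle u,z\rangle\ge1/2$, those $n$ rounds have regret at least $n/2$ against $0$.

Otherwise, since coordinate $i$ stays at $z_i$ until its own round, the second part has regret $\sqrt d(1-\langle u,z\rangle)\ge\sqrt d/2$ against $u$. The first part recovers at most $n\le\sqrt d/4$ of this. If all cycles are of this second kind, the total regret is at least $n\sqrt d/4$.

In either case some interval has regret $\Omega(d^{1/4}\sqrt{|I|})$. The diagonal Adagrad bound $D_\infty\sum_i(\sum_{\tau\in I}\nabla_{\tau,i}^2)^{1/2}$, with $D_\infty=d^{-1/2}$, is at most $\sqrt{|I|}$ here. Hence no diagonal gradient method attains that bound on every interval, even up to logarithmic factors.

### 1.3 Related Work

**Adaptive Regret.** Regret on intervals was introduced by Hazan and Seshadhri (2007) and strengthened by Daniely et al. (2015). Jun et al. (2017) obtained $O(\sqrt{|I|\log T})$, and Cutkosky (2020a) and Lu et al. (2022) obtained second-order bounds. Lu and Hazan (2022) reduced the number of base learners. These works do not restrict the direction in which the output moves.

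**Limits of Learning Rate Schedules.** The closest lower bound we know is that of Streeter and McMahan (2010), who separate non-increasing scalar rates from per-coordinate rates for static regret. Cheng et al. (2019) determine geometries in which diagonal preconditioning is minimax optimal. Fahrbach et al. (2023) design schedules for SGD under stochastic distribution shift. Our lower bounds concern interval regret and allow arbitrary non-monotone, data-dependent rules. They apply in particular to Adagrad (Duchi et al., 2011) and RMSprop under any schedule.

**Movement Costs.** With an explicit movement price $\Lambda\ge1$, interval regret $O(\sqrt{\Lambda|I|\log T})$ is known (Daniely and Mansour, 2019; Z. Zhang et al., 2022; L. Zhang et al., 2022). Jacobsen et al. (2026) allow time-varying prices, and Gradu et al. (2020) show that adaptive regret forces movement. Our problem has no movement cost. We show that the form of the update creates one.

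Our Algorithm 1 is a variant of the chained construction of L. Zhang et al., which goes back to Kapralov and Panigrahy (2011), using the Prod update of Cesa-Bianchi et al. (2007). Distance to a reference trajectory is a standard potential in competitive analysis (e.g. Chen et al., 2018). Passing a constraint-corrected gradient to an inner learner follows Cutkosky and Orabona (2018).

## 2 Setting and Preliminaries

**Online convex optimization.** In round $\tau=1,\dots,T$ the learner plays $x_\tau\in\mathcal K\subset\mathbb R^d$, suffers a convex loss $\ell_\tau(x_\tau)$, and receives a subgradient $\nabla_\tau$ at $x_\tau$. The horizon $T\ge2$ is known. For an interval $I$,
$$\mathrm{Regret}(I)=\max_{u\in\mathcal K}\sum_{\tau\in I}\big(\ell_\tau(x_\tau)-\ell_\tau(u)\big)\le\max_{u\in\mathcal K}\sum_{\tau\in I}\langle\nabla_\tau,x_\tau-u\rangle .$$

**Assumption 1.** $\mathcal K$ is a nonempty closed convex subset of the Euclidean unit ball.

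**Assumption 2.** $\|\nabla_\tau\|\le1$ for all $\tau$.

For radius $D$ and gradient bound $G$, the worst-case bounds scale by $DG$. All norms are Euclidean, and $L=4+\ln T$. We use the standard fact (Zinkevich, 2003) that projected gradient descent with constant rate $\beta$, run on vectors $q_\tau$, has linear regret at most $2/\beta+\frac\beta2\sum_{\tau\in I}\|q_\tau\|^2$ on every interval.

**Gradient methods.** A step with preconditioner $A_\tau$ is
$$x_{\tau+1}=\arg\min_{x\in\mathcal K}\ \langle\nabla_\tau,x\rangle+\tfrac12(x-x_\tau)^\top A_\tau^{-1}(x-x_\tau).\tag{1}$$

**Definition 1.** Partition the coordinates into blocks and fix $\kappa_i\in[1,\infty]$ for each block $i$. The class $\mathcal P$ consists of the block-diagonal matrices whose $i$-th block is either zero or symmetric positive definite with condition number at most $\kappa_i$. A zero block is *frozen*: its coordinates are held fixed in (1).

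Set $\epsilon_i=1$ if block $i$ has size one or $\kappa_i=\infty$, and $\epsilon_i=\frac{\kappa_i-1}{\kappa_i+1}$ otherwise. The *rigidity* of $\mathcal P$ is
$$\lambda=\Big(\sum_i\epsilon_i^{-2}\Big)^{1/2}\in[1,\infty].$$

**Definition 2.** A *$\mathcal P$-method* is a deterministic rule that chooses $x_1$, then chooses each $A_\tau\in\mathcal P$ after seeing $\ell_1,\dots,\ell_\tau$ and updates by (1). Its *overhead* is the least $\rho$ such that $\mathrm{Regret}(I)\le\rho\sqrt{|I|}$ for all loss sequences and all intervals.

## 3 A Gradient Method with Optimal Adaptive Regret

Our method follows a reference trajectory $y_\tau$ that is never played. Algorithm 1 produces this trajectory, together with a number $a_\tau$ that bounds its speed. Its feedback includes a price for speed.

> **Algorithm 1: Guide**
>
> Input: $\Lambda\ge1$. Set $J=\lceil\log_2T\rceil$ and $\beta_j=2^{-j}/(6\Lambda)$ for $1\le j\le J$. Initialize $v_j\in\mathcal K$ and $p_j=1/T$.
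>
> For $\tau=1,\dots,T$:
> 1. Set $(z_J,\bar\beta_J)=(v_J,\beta_J)$. For $j=J-1,\dots,1$ set $(z_j,\bar\beta_j)=(1-p_j)(z_{j+1},\bar\beta_{j+1})+p_j(v_j,\beta_j)$.
> 2. Output $(y_\tau,a_\tau)=(z_1,\bar\beta_1)$.
> 3. Receive a vector $q_\tau$ with $\|q_\tau\|\le2$ and a price $f_\tau\in[0,\Lambda\|q_\tau\|]$.
> 4. For $j<J$ let $r_j=\langle q_\tau,z_{j+1}-v_j\rangle+f_\tau(\bar\beta_{j+1}-\beta_j)$. Replace $p_j$ by $p_j(1+\beta_jr_j)$, clipped to $[1/T,1]$.
> 5. Replace each $v_j$ by the Euclidean projection of $v_j-\beta_jq_\tau$ onto $\mathcal K$.

Algorithm 2 makes steps toward the guide slightly cheaper than steps away from it. A subscript $i$ denotes a block, $\alpha_i=\epsilon_i/8$, and $\hat v=v/\|v\|$ (any unit vector if $v=0$).

> **Algorithm 2: Tilted gradient descent**
>
> Start from any $x_1\in\mathcal K$. For $\tau=1,\dots,T$:
> 1. Get $(y_\tau,a_\tau)$ from the guide. Play $x_\tau$ and receive $\nabla_\tau$.
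> 2. Set $e=x_\tau-y_\tau$ and $F_i(v)=\|v\|-\alpha_i\langle v,\hat e_i\rangle$. Choose rates $\eta_i\ge0$.
> 3. Let $s$ minimize $-\langle\nabla_\tau,s\rangle+\sum_{i:\eta_i>0}F_i(s_i)^2/(2\eta_i)$, subject to $x_\tau-s\in\mathcal K$ and $s_i=0$ whenever $\eta_i=0$. Set $x_{\tau+1}=x_\tau-s$.
> 4. Set $h_i=F_i(s_i)(\hat s_i-\alpha_i\hat e_i)/\eta_i$, with $h_i=0$ if $s_i=0$.
> 5. Send feedback $(q_\tau,f_\tau)$ to the guide.

Lemma 10 in the appendix shows that line 3 is exactly a step (1) with some $A_\tau\in\mathcal P$. All proofs are in the appendix.

**Theorem 3.** Let $\mathcal P$ have rigidity $\lambda<\infty$. Under Assumptions 1 and 2, Algorithm 2 with
$$\Lambda=63\lambda,\qquad\eta_i=\alpha_i\|e_i\|,\qquad q_\tau=\nabla_\tau,\qquad f_\tau=\Lambda\|\nabla_\tau\|$$
is a $\mathcal P$-method with overhead $O(\sqrt{\lambda\log T})$. For every class, the constant learning rate $T^{-1/3}$ has overhead at most $3T^{1/6}$.

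### 3.1 Second-Order Bounds with Nearly Scalar Preconditioners

Paying a fixed price for all of the guide's movement is wasteful when gradients are small. To avoid it, we keep the learning rate large enough for the tilt to absorb that movement.

**Theorem 4.** Let $\mathcal P$ have one block, with $\epsilon>0$ and $\alpha=\epsilon/8$. Under Assumptions 1 and 2, Algorithm 2 with
$$\Lambda=128/\alpha^2,\qquad\eta=\tfrac\alpha2\sqrt{\|e\|^2+\Lambda^2a_\tau^2},\qquad q_\tau=h,\qquad f_\tau=\alpha\Lambda\|\nabla_\tau\|\|h\|$$
is a $\mathcal P$-method such that, for every interval $I$,
$$\mathrm{Regret}(I)=O\Bigg(\sqrt{\frac{\log T}{\epsilon}\sum_{\tau\in I}\|\nabla_\tau\|^2}+\frac{\log T}{\epsilon^2}\Bigg).$$

Let $\mathcal H=\{H\succ0:\mathrm{tr}(H)\le d\}$. Every $H\in\mathcal H$ satisfies $\|g\|^2\le d\,g^\top H^{-1}g$, so the Euclidean bound implies the full-matrix one (see Cutkosky, 2020b).

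**Corollary 5 (Full-matrix bound).** For every fixed $\kappa>1$, there is a gradient method with condition numbers at most $\kappa$ such that, for every interval $I$,
$$\mathrm{Regret}(I)=O\Bigg(\sqrt{d\log T\,\inf_{H\in\mathcal H}\sum_{\tau\in I}\nabla_\tau^\top H^{-1}\nabla_\tau}+\log T\Bigg).$$

This is the bound of Lu et al. (2022), improved by a factor $\sqrt{\log T}$ and attained by a single trajectory.

**Remark 6.** Each round uses one gradient, $O(\log T)$ Euclidean projections and one convex minimization over $\mathcal K$. An ensemble is still used to choose $A_\tau$. Our results concern the form of the update and do not reduce memory.

## 4 Lower Bounds

The dependence on rigidity in Theorem 3 is necessary. The adversary first forces the iterate away from the origin. It then uses gradients from which the method can return only slowly.

**Theorem 7.** For every class $\mathcal P$ of rigidity $\lambda$ and every $T$, there is a domain on which every $\mathcal P$-method has overhead satisfying
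$$\rho^2=\Omega\big(\lambda\log(1+T^{1/3}/\lambda)\big),$$
even for linear losses. For $\lambda=\infty$ the bound reads $\Omega(T^{1/3})$. If there is one block, the domain is the unit ball.

### 4.1 Preconditioners Chosen One Round Early

Algorithm 2 chooses $A_\tau$ after seeing $\nabla_\tau$, as Adagrad does. Call a method *delayed* if $A_\tau$ depends only on $\ell_1,\dots,\ell_{\tau-1}$.

**Theorem 8.** Let $\mathcal K$ be the unit ball in dimension $d\ge2$, and let $\mathcal P$ have one block with $1\le\kappa<\infty$. The optimal overhead of delayed $\mathcal P$-methods is
$$\Omega\big(\sqrt{\log T}+T^{1/6}\kappa^{-2/3}\big)\qquad\text{and}\qquad O\big(\sqrt{\log T}+T^{1/6}\kappa^{-2/3}\log^{1/3}T\big).$$

Thus, with a delay of one round, a constant condition number is no better than a scalar, up to constant factors.

## 5 Conclusion

We determined, up to at most a factor $\sqrt{\log T}$, the local guarantees available to gradient descent with block-diagonal preconditioners of given condition numbers. Scalar and per-coordinate learning rates lose polynomial factors however they are tuned. A small rank-one correction removes the loss, provided it may depend on the current gradient.

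The exact logarithmic factors remain open for $\lambda$ just below $T^{1/3}$ and for delayed methods. Updates with momentum are not of the form (1) and are not covered by our lower bounds.

## References

- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- N. Chen, G. Goel, A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. *COLT*, 2018.
- C. Cheng, D. Levy, J. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455, 2019.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020a.
- A. Cutkosky. Adaptive online learning with varying norms. arXiv:2002.03963, 2020b.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
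- A. Daniely, Y. Mansour. Competitive ratio vs regret minimization: achieving the best of both worlds. *ALT*, 2019.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- M. Fahrbach, A. Javanmard, V. Mirrokni, P. Worah. Learning rate schedules in the presence of distribution shift. arXiv:2303.15634, 2023.
- P. Gradu, E. Hazan, E. Minasyan. Adaptive regret for control of time-varying dynamics. arXiv:2007.04393, 2020.
- E. Hazan, C. Seshadhri. Adaptive algorithms for online decision problems. *ECCC*, 2007.
- A. Jacobsen, E. Esposito, H. Qiu, M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.
- K.-S. Jun, F. Orabona, S. Wright, R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.
- M. Kapralov, R. Panigrahy. Prediction strategies without loss. *NIPS*, 2011.
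- Z. Lu, E. Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646, 2022.
- Z. Lu, W. Xia, S. Arora, E. Hazan. Adaptive gradient methods with local guarantees. arXiv:2203.01400, 2022.
- M. Streeter, H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.
- L. Zhang, W. Jiang, J. Yi, T. Yang. Smoothed online convex optimization based on discounted-normal-predictor. arXiv:2205.00741, 2022.
- Z. Zhang, A. Cutkosky, I. Paschalidis. Adversarial tracking control via strongly adaptive online learning with memory. *AISTATS*, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Appendix

Within a round we drop the index $\tau$ and write $g=\nabla_\tau$. A prime marks the next round's value, and $\Delta X=X'-X$.

### A.1 Analysis of the Guide

**Lemma 9.** Algorithm 1 satisfies $\|\Delta y\|\le7a\|q\|$ and $|\Delta a|\le a\|q\|/\Lambda$ in every round. For every interval $I$ and $u\in\mathcal K$, with $W=\sum_{\tau\in I}(\|q_\tau\|^2+f_\tau)$,
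$$\sum_{\tau\in I}\big(\langle q_\tau,y_\tau-u\rangle+f_\tau a_\tau\big)\le12\sqrt{LW}+12\Lambda L .$$

*Proof.* Since $0<\bar\beta_j\le\beta_j\le1/(12\Lambda)$, we have $|r_j|\le3\|q\|\le6$ and $\beta_j|r_j|\le1/2$. Hence $|\Delta p_j|\le3p_j\beta_j\|q\|$. The identity
$$\Delta z_j=(1-p_j)\Delta z_{j+1}+p_j\Delta v_j+\Delta p_j\,(v_j'-z_{j+1}')$$
and its analogue for $\bar\beta_j$ give
$$\|\Delta z_j\|\le(1-p_j)\|\Delta z_{j+1}\|+7p_j\beta_j\|q\|,\qquad|\Delta\bar\beta_j|\le(1-p_j)|\Delta\bar\beta_{j+1}|+p_j\beta_j\|q\|/\Lambda .$$
Downward induction on $j$ yields $\|\Delta z_j\|\le7\bar\beta_j\|q\|$ and $|\Delta\bar\beta_j|\le\bar\beta_j\|q\|/\Lambda$. This proves the first claim.

Now fix a level $j<J$, drop its index, and let $\tilde p=p(1+\beta r)$. If $\tilde p\ge1/T$, then $p'\le\tilde p$ and $-pr\le(p-p')/\beta$. Otherwise $p'\le p\le2/T$ and $-pr\le12/T$. Summing,
$$\sum_{\tau\in I}-pr\le1/\beta+12\le2/\beta .\tag{2}$$

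Clipping cannot decrease $\psi(p)=\ln p-p$. Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, we get $\psi(p')-\psi(p)\ge(1-p)\beta r-\beta^2r^2$. The function $\psi$ varies by at most $\ln T$ on $[1/T,1]$, so
$$\sum_{\tau\in I}(1-p)r\le\frac{\ln T}\beta+9\beta\sum_{\tau\in I}\|q_\tau\|^2.\tag{3}$$

Unrolling line 1 of the algorithm gives, for every $j$,
$$\langle q,y\rangle+fa=\langle q,v_j\rangle+f\beta_j+(1-p_j)r_j-\sum_{k<j}p_kr_k ,$$
where the term $(1-p_j)r_j$ is absent for $j=J$. Apply (2), (3), the regret bound for $v_j$, and $\sum_{k<j}1/\beta_k\le1/\beta_j$. The sum in the lemma is then at most $L/\beta_j+10\beta_jW$.

Since $W\le6\Lambda T$, we have $\beta_J\le\sqrt{L/W}$. Take the largest $\beta_j\le\sqrt{L/W}$. Either $j=1$ or $\beta_j>\frac12\sqrt{L/W}$, and the bound follows in both cases. ∎

### A.2 Analysis of the Tilted Step

**Lemma 10.** Line 3 of Algorithm 2 is a step (1) for some $A\in\mathcal P$. Each block of $A$ is a multiple of the identity plus a matrix of rank at most one. For every $u\in\mathcal K$ that agrees with $x$ on the blocks with $\eta_i=0$,
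$$\langle g,x'-u\rangle\le\langle h,x'-u\rangle .\tag{4}$$
For every block,
$$\eta_i\langle h_i,e_i-s_i\rangle\le(1+\alpha_i^2)\Big(\langle e_i,s_i\rangle-\tfrac34\|s_i\|^2\Big)-\alpha_i\|e_i\|\|s_i\| .\tag{5}$$

*Proof.* The function $F_i$ is convex and nonnegative. For $\eta_i>0$, the function $F_i^2/(2\eta_i)$ is therefore convex, and it is differentiable with gradient $h_i$ at $s_i$. So (4) is the optimality condition for line 3.

If $s_i=0$, set $A_i=\eta_i\,\mathrm{Id}$. Otherwise let $R_i$ be a hyperplane reflection, or the identity, with $R_i\hat s_i=\hat e_i$. Set
$$A_i^{-1}=\frac{F_i(s_i)}{\eta_i\|s_i\|}\,(\mathrm{Id}-\alpha_iR_i).$$
The eigenvalues of $\mathrm{Id}-\alpha_iR_i$ lie in $\{1-\alpha_i,1+\alpha_i\}$, so $A\in\mathcal P$. On every unfrozen block $A_i^{-1}s_i=h_i$. Hence (4) is also the optimality condition for (1).

For (5), assume $s_i\ne0$, drop the block index, and put $c=\langle\hat s,\hat e\rangle$. Then
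$$\eta\langle h,e\rangle=\|e\|\|s\|(1-\alpha c)(c-\alpha)\le(1+\alpha^2)\langle e,s\rangle-\alpha\|e\|\|s\| .$$
Also $\eta\langle h,s\rangle=F(s)^2\ge(1-\alpha)^2\|s\|^2\ge\frac34(1+\alpha^2)\|s\|^2$, because $\alpha\le1/8$. Subtracting gives (5). ∎

### A.3 Proof of Theorem 3

Define the norm $N(v)=\sum_i\frac{1+\alpha_i^2}{\alpha_i}\|v_i\|$. By Cauchy–Schwarz, $N(v)\le9\lambda\|v\|$.

The inequality $2\|e_i\|\|e_i-s_i\|\le\|e_i\|^2+\|e_i-s_i\|^2$ rearranges to
$$\langle e_i,s_i\rangle-\tfrac12\|s_i\|^2\le\|e_i\|\big(\|e_i\|-\|e_i-s_i\|\big).$$
Insert this in (5) and divide by $\eta_i=\alpha_i\|e_i\|$:
$$\langle h_i,e_i-s_i\rangle+\|s_i\|\le\frac{1+\alpha_i^2}{\alpha_i}\big(\|e_i\|-\|e_i-s_i\|\big).$$
On frozen blocks both sides vanish. The point $y$ agrees with $x$ on those blocks, so (4) applies with $u=y$:
$$\langle g,e\rangle\le\langle g,s\rangle+\langle h,e-s\rangle\le N(e)-N(e-s).$$

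The next error is $e'=e-s-\Delta y$, and Lemma 9 gives $N(\Delta y)\le63\lambda a\|g\|=fa$. Therefore, for every $u\in\mathcal K$,
$$\langle g,x-u\rangle\le N(e)-N(e')+\langle g,y-u\rangle+fa .$$
Summing and applying Lemma 9,
$$\mathrm{Regret}(I)\le18\lambda+12\sqrt{L(1+\Lambda)|I|}+12\Lambda L .$$
This is $O(\sqrt{\lambda L|I|})$ when $|I|\ge\lambda L$. Shorter intervals are covered by $\mathrm{Regret}(I)\le2|I|$.

The constant rate $T^{-1/3}$ has regret at most $\min\{2|I|,\,2T^{1/3}+|I|T^{-1/3}/2\}\le3T^{1/6}\sqrt{|I|}$. ∎

### A.4 Proof of Theorem 4

Let $r=\|e\|$, $b=\Lambda a$ and $w=\sqrt{r^2+b^2}$, so that $\eta=\alpha w/2>0$. We use the potential
$$\phi=\tfrac2\alpha(w-b)\in[0,4/\alpha].$$

The formula for $h$ gives $\frac12\|s\|\le\eta\|h\|\le2\|s\|$. Taking $u=x$ in (4) gives $F(s)^2/\eta\le\|g\|\|s\|\le\|g\|F(s)/(1-\alpha)$. Hence $\|h\|\le(1+\alpha)F(s)/\eta\le2\|g\|$, and the feedback sent to the guide is admissible.

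By Lemma 9, the guide moves much less than the iterate:
$$\omega:=\|\Delta y\|+|\Delta b|\le8a\|h\|\le\frac{16a\|s\|}{\eta}\le\frac{32\|s\|}{\alpha\Lambda}=\frac\alpha4\|s\| .$$

The vector $(e,b)$ has norm $w$ and changes by $(-s-\Delta y,\Delta b)$. Using $w(w'-w)\le\frac12(w'^2-w^2)$ and $0\le w-b\le r$,
$$\eta(\phi'-\phi)=w(w'-w-\Delta b)\le-\langle e,s\rangle+r\omega+\tfrac12(\|s\|+\omega)^2 .$$
The last term is at most $\frac34\|s\|^2$, and $(1+\alpha^2)\omega\le\frac\alpha2\|s\|$. So (5) yields
$$\langle h,e-s\rangle\le(1+\alpha^2)(\phi-\phi')-r\|s\|/w .$$

Since $\|g\|\le1$, $w-r\le b$ and $\|s\|\le\alpha w\|h\|$,
$$\langle g,s\rangle-r\|s\|/w\le\|g\|\|s\|(1-r/w)\le\alpha b\|g\|\|h\|=fa .$$
Combining the last two displays with (4), for every $u\in\mathcal K$,
$$\langle g,x-u\rangle\le\langle g,s\rangle+\langle h,e-s\rangle+\langle h,y-u\rangle\le(1+\alpha^2)(\phi-\phi')+\langle h,y-u\rangle+fa .$$
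Sum over $I$ and apply Lemma 9, with $W\le(4+256/\alpha)\sum_{\tau\in I}\|\nabla_\tau\|^2$. ∎

### A.5 Proof of Theorem 7

Let $Q=T^{1/3}$, and note that $\lambda\ln(1+Q/\lambda)\le Q$. On the unit ball a single round forces $\rho\ge1$, so we may assume $Q\ge200$.

**The domain.** Let $M=\min\{\lambda,Q/200\}\ge1$. Go through the blocks in order, setting $\mu_i=\min\{1/\epsilon_i,M\}$, and stop once $\mu:=(\sum_i\mu_i^2)^{1/2}$ reaches $M$. This happens because $\lambda\ge M$, and then $M\le\mu\le2M$. Give the remaining blocks $\mu_i=0$. Define
$$\mathcal K=\{x:\|x_i\|\le\mu_i/\mu\text{ for all }i\},\qquad S(x)=\sum_i\frac{\mu_i}\mu\|x_i\|\in[0,1].$$
On this product domain, the step (1) acts on each block separately. Fix $u\in\mathcal K$ with $\|u_i\|=\mu_i/\mu$ for all $i$. Then $\|u\|=1$ and $\langle u,x\rangle\le S(x)$.

Consider a method with overhead $\rho$. We may assume $\rho^2\le Q$. The method is deterministic, so we may choose the loss $\langle g,\cdot\rangle$ knowing $x$. Define the *score* of a round as
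$$\langle g,x\rangle+\tfrac\mu8\big(S(x')-S(x)\big).$$

**Probing.** We claim that if $S(x)>0$, some unit vector $g$ has score at least $S(x)/(2\mu)$ against every $A\in\mathcal P$.

The number $S(x)$ is an average of the values $\mu\|x_i\|/\mu_i$ with weights $\mu_i^2/\mu^2$. So some block with $\mu_i>0$ has $\|x_i\|/\mu_i\ge S(x)/\mu$. Put $\theta=1/\mu_i\in[\epsilon_i,1]$. Choose a unit vector $g$ supported on this block with $\langle g,\hat x_i\rangle=\theta$. This is possible for a block of size one too, since there $\theta=1$.

If $A_i\ne0$, it is a positive multiple of $\mathrm{Id}+E$ with $\|E\|_{\rm op}\le\epsilon_i$. The angle between $g$ and $A_ig$ therefore has sine at most $\epsilon_i$. Hence the cosine between $A_ig$ and $x_i$ is at most $\theta+\epsilon_i\le2\theta$ in absolute value, and
$$\|x_i-A_ig\|^2\ge(1-4\theta^2)\|x_i\|^2 .$$
The new block either equals $x_i-A_ig$ or lies on the boundary of its ball. In all cases, including $A_i=0$, we get $\|x_i'\|\ge(1-4\theta^2)\|x_i\|$. The other blocks do not move. The score is thus at least $\theta\|x_i\|-\theta\|x_i\|/2\ge S(x)/(2\mu)$, as claimed.

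**The adversary.** Let $\gamma=4/Q$ and proceed in phases. If $S(x)\ge2\mu\gamma$, the phase is a single probe. Otherwise it is a *push*: play $g=-u$ until the average score of the phase is at least $\gamma$. Every completed phase has average score at least $\gamma$.

Some push must last at least $n=\lfloor4\rho^2\rfloor+1$ rounds. If none did, the completed phases would cover an initial interval of length at least $T-4Q\ge T/2$. Its regret against $0$ would be at least
$$\gamma T/2-\mu/8>Q^2\ge\rho\sqrt T,$$
a contradiction.

Let $S_0,\dots,S_{n-1}$ be the values of $S$ at the first $n$ points played in this push. The regret of these rounds against $u$ is at least $\sum_k(1-S_k)$ and at most $\rho\sqrt n<n/2$. So $S_k>1/2$ for some $k\le4\rho^2$.

On the other hand, the push had not ended after any $k<n$ rounds. This gives
$$S_k+\gamma\le S_0+\gamma+\frac8\mu\sum_{l<k}(S_l+\gamma).$$
By induction, $S_k+\gamma\le(S_0+\gamma)(1+8/\mu)^k\le3\mu\gamma\exp(8k/\mu)$. It follows that
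$$\rho^2\ge\frac\mu{32}\ln\frac Q{24\mu}\ge\frac M{32}\ln\frac Q{48M}\ge\frac M{128}\ln\Big(1+\frac QM\Big),$$
where the last step uses $Q/M\ge200$. If $M=\lambda$, this is the theorem. Otherwise it is $\Omega(Q)$, which also suffices. ∎

### A.6 Proof of Theorem 8

**Upper bound.** Fix $B\ge2$. Run the guide with $\Lambda=7B$, $q=g$ and $f=\Lambda\|g\|$. Let $e=x-y$ and $r=\|e\|\le2$, both known before $g$. Choose
$$A^{-1}=\frac Br\Big(\hat e\hat e^\top+\kappa(\mathrm{Id}-\hat e\hat e^\top)\Big),$$
or $A=0$ if $r=0$. With $s=x-x'$, we claim that
$$E:=\langle g,e\rangle-B\big(r-\|e-s\|\big)\le\frac{40}{B\kappa^2}.\tag{6}$$

Assume $r>0$, as $E=0$ otherwise. The vector $\nu=A^{-1}s-g$ is an outward normal to the ball at $x'$. Let $\nu_1=\langle\nu,\hat e\rangle$, $\sigma=\langle s,\hat e\rangle$ and $w=\|s-\sigma\hat e\|$.

From $\langle\nu,x'-x\rangle\ge0$ we get $\frac Br\|s\|^2\le\|s\|$, so $\|s\|\le r/2$. From $\langle\nu,x'-y\rangle\ge0$ we get
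$$\nu_1(r-\sigma)\ge B\kappa w^2/r-w .\tag{7}$$
We also have $\langle g,e\rangle=B\sigma-r\nu_1$ and $\|e-s\|\le r-\sigma+\frac{w^2}{2(r-\sigma)}$. Therefore
$$E\le\frac{Bw^2}{2(r-\sigma)}-r\nu_1 .\tag{8}$$

If $w\ge2r/(B\kappa)$, then (7) gives $\nu_1(r-\sigma)\ge Bw^2/(2r)$, and $E\le0$. Otherwise the first term of (8) is at most $Bw^2/r\le8/(B\kappa^2)$, which proves (6) when $\nu_1\ge0$.

It remains to treat $w<2r/(B\kappa)$ and $\nu_1<0$. Then $\|x'\|=1$ and $\nu$ is a positive multiple of $x'$, so $\langle x',\hat e\rangle<0$. Since $y=x'-(e-s)$ lies in the ball,
$$r^2/4\le\|e-s\|^2\le2\langle x',e-s\rangle\le2w .$$
Thus $r\le16/(B\kappa)$. By (7), $-r\nu_1\le2w\le64/(B\kappa)^2\le32/(B\kappa^2)$. This proves (6).

Telescoping (6) as in Section A.3, with $N=B\|\cdot\|$, gives overhead $O\big(\sqrt{BL}+\sqrt T/(B\kappa^2)\big)$. Take $B=\max\{2,(T/(L\kappa^4))^{1/3}\}$.

**Lower bound.** Theorem 7, applied to the class of all positive definite matrices, gives $\rho=\Omega(\sqrt{\log T})$. For the other term we may assume $1\le\rho\le\sqrt T$. Put
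$$B=16\rho^2,\qquad\gamma=\frac1{1024B\kappa^2},\qquad\delta=1-\|x\| ,$$
and define the score of a round as $\langle g,x\rangle+B(\delta^2-\delta'^2)$. Note that $\|x'\|=\min\{1,\|x-Ag\|\}$.

The adversary now knows $A$ when it chooses $g$. Let $a=\|A\|_{\rm op}$. If $\|x\|\ge1/4$, it obtains a score of at least $\gamma$ in one round, as follows.

1. Suppose $a>2\kappa$. Take $g=\hat x$. Then $\|Ag\|>2$, so $\delta'=0$ and the score is at least $1/4$.
2. Suppose $a\le2\kappa$ and $B\delta a\le1/16$. Take $g=t\hat x$ with $t=16\gamma$. Then $\delta'\le\delta+at$, and the score is at least $t/4-2B\delta at-Ba^2t^2\ge t/16=\gamma$.
3. Suppose $a\le2\kappa$ and $B\delta a>1/16$, so that $\delta>1/(32B\kappa)$ and $a>1/(16B)$. Take a unit vector $g\perp Ax$ with $\langle g,x\rangle\ge0$. Then $\|x-Ag\|^2\ge\|x\|^2+a^2/\kappa^2$. If $\delta'=0$, the score is at least $B\delta^2\ge\gamma$. Otherwise $\delta-\delta'\ge a^2/(2\kappa^2)$, and the score is at least $B\delta a^2/(2\kappa^2)\ge\gamma$.

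If $\|x\|<1/4$, the adversary repeats a fixed unit gradient until $\|x\|\ge1/2$. After $k$ rounds of this push the regret is at least $k/2$, so $k\le4\rho^2$. A completed push has total score at least $5B/16-k/2\ge\gamma k$.

All but at most the last $4\rho^2$ rounds therefore lie in completed phases with average score at least $\gamma$. Their regret against $0$ gives
$$\gamma(T-4\rho^2)-B\le\rho\sqrt T .$$
Hence $\gamma T\le21\rho\sqrt T$, which means $\rho^3=\Omega(\sqrt T/\kappa^2)$. ∎
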